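# HOW MANY CLIENTS ARE PARETO-OPTIMAL? SIZE AND LEARNING COST OF THE VALIDITY–UTILITY FRONT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The federated client selection method FedSUV models validity as a linear function of $d$ client features and utility as a Gaussian process, and it discards dominated clients. We ask how many of $N$ random clients are undominated in this model, and what it costs to learn them. For a Matérn-$\nu$ utility, the expected number is $N^\kappa$ up to logarithms, where $1/\kappa=1/\min(\nu,1)+(d-1)/\min(\nu,2)$. For $\nu>2$ and for the squared exponential kernel it is $\Theta(N^{2/(d+1)})$, and no nondegenerate stationary kernel gives a larger order. We then prove matching bounds on the number of observations needed to learn the front, in both small and large pools. For $\nu>1$ and $d\ge2$ this cost is not monotone in $N$: adding clients can make the front polynomially cheaper to learn.

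## 1 INTRODUCTION

A federated learning server contacts only a few clients in each round. It wants clients that finish on time (*validity*) and whose data improve the model (*utility*). FedSUV (Anonymous) learns the first quantity with a linear model and the second with a Gaussian process (GP). It drops every client that is confidently dominated in both.

The value of this pruning depends on how many clients cannot be pruned, which the analysis of FedSUV does not address. Its uncertainty bound would be unchanged if no client were ever removed. Its simulation draws validity and utility independently, in which case only about $\ln N$ clients are Pareto-optimal. In its model, however, both quantities depend on the same features. Dependence can matter greatly: if utility is a decreasing function of validity, all $N$ clients are Pareto-optimal.

This paper makes three contributions. First, we determine the expected size of the front for every smoothness and dimension, and find transitions at $\nu=1$ and $\nu=2$. Second, we prove a sharp upper bound $O(N^{2/(d+1)})$ that needs no smoothness of the utility. Third, we determine the cost of learning the front in small and large pools. The rates improve polynomially on the information-gain bounds known for Pareto active learning.

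The upper bounds share one idea. We test each client under a prior tilted in that client's favor. For any fixed sample path, the clients that pass their tests form a chain in which every spatial move must be paid for by a rise in utility. Random points contain no long chain of this kind.

## 2 RELATED WORK

Earlier work falls into three groups: counts of Pareto optima, records of Gaussian fields, and Pareto learning.

For independent coordinates, the expected number of Pareto optima is the harmonic number (Barndorff-Nielsen & Sobel, 1966). For uniform samples from planar regions it is typically of order $\sqrt N$ (Bai et al., 2001). Beier et al. (2007) bound it for an arbitrary first objective and a random linear second objective on integer points. Our exponent $2/(d+1)$ comes from the same cap geometry as for random polytopes (Bárány & Larman, 1988). A local calculation suggests it for a fixed smooth utility with a nondegenerate ridge, whereas our upper bound assumes neither property. The first-moment count of chains follows constrained last-passage percolation (Berger & Torri, 2019).

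For $d=1$, Pareto-optimal clients are records. The record exponent of fractional Brownian motion is known from Molchan (1999) and Aurzada et al. (2018). Molchan (2018) found the persistence exponent $d-H$ for fractional Brownian fields at a smooth boundary point. Our exponent for $\nu<1$ is the counterpart of his, so we do not claim that value as new. Cameron–Martin shifts are also an established tool in persistence (Aurzada & Dereich, 2013).

The classify-and-sample scheme is due to Zuluaga et al. (2013; 2016), and Nika et al. (2025) extended it to continuous spaces. Their guarantees use the information gain or the metric dimension of the whole domain. Gutowski et al. (2026) study hypervolume regret for unstructured arms. For one objective, Scarlett (2018) and Iwazaki (2025) exploit the concentration of queries near the maximizer. We borrow localized information gain from Janz et al. (2020) and Iwazaki (2025), and bump-function lower bounds from Scarlett et al. (2017).

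## 3 PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^d$ be a convex polytope with nonempty interior, such as $[0,1]^d$. The pool $\mathcal X$ consists of $N\ge3$ independent uniform points of $\Omega$. Validity is $v(x)=\theta_0+\theta\cdot x\in[0,1]$, with $\theta\ne0$.

Utility $u$ is a centered, unit-variance GP independent of the pool. Unless stated otherwise, its kernel $k$ is Matérn with smoothness $\nu>0$, so its spectral density is of order $(1+|\omega|)^{-2\nu-d}$. We write $\nu=\infty$ for the squared exponential kernel. Put
$$a=\min(\nu,1),\qquad b=\min(\nu,2),\qquad \frac1\kappa=\frac1a+\frac{d-1}b .$$

A client is *Pareto-optimal* if no other client is at least as good in both $v$ and $u$. Let $P_N$ be the number of such clients.

A query to $x$ returns a Bernoulli$(v(x))$ outcome and the value $u(x)$ plus $\mathcal N(0,\sigma^2)$ noise, all noises being independent. An *$\varepsilon$-chart* is a set $\mathcal P\subset\mathcal X$, with estimates of $v$ and $u$ on $\mathcal P$, such that:

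1. every estimate is within $\varepsilon$ of the truth;
2. every $x\in\mathcal X$ has some $y\in\mathcal P$ with $v(y)\ge v(x)-\varepsilon$ and $u(y)\ge u(x)-\varepsilon$.

FedSUV's classification, without its validity-only elimination, yields such a chart once all surviving confidence rectangles have diameter at most $\varepsilon$. Let $T^*(N,\varepsilon)$ be the least $T\ge1$ for which some algorithm returns an $\varepsilon$-chart within $T$ queries with probability at least $1-\delta$. The probability includes the pool and the prior.

Throughout, $\varepsilon\le1/2$ and $L=\log(N/\varepsilon)$, with $L=\log N$ in statements not involving $\varepsilon$. Constants $c,C$ may depend on $\Omega,\theta,k,\sigma,\delta$. We write $A\lesssim B$ for $A\le CL^CB$, and $A\approx B$ when both directions hold.

## 4 ROUNDED CLASSIFICATION: FRAMEWORK DESIGN

Confidence rectangles cannot separate two clients of almost equal validity, however different their utilities are. We therefore round validity first (§4.1) and then classify (§4.2).

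### 4.1 ROUNDING VALIDITY

Choose at most $d+1$ clients whose vectors $(1,x)$ form a maximum-volume basis for the span of the pool. Every $(1,x)$ in the pool is a combination of these with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2004). Query each of them $C\varepsilon^{-2}$ times. By Hoeffding's inequality, this estimates all validities within $\varepsilon/4$ with probability $1-\delta/4$. Rounding then gives
$$\bar v:\mathcal X\to(\varepsilon/2)\mathbb Z,\qquad |\bar v-v|\le\varepsilon/2. \tag{1}$$
The utility observations from this stage are ignored, so $(\mathcal X,\bar v)$ is independent of $u$.

### 4.2 LEARNING UTILITY

Let $\mu_t,\sigma_t$ be the posterior mean and standard deviation, and let $\beta_t=2\log(N\pi^2t^2/(3\delta))$. Let $I_t(x)$ be the intersection of the intervals $\mu_{s-1}(x)\pm\beta_s^{1/2}\sigma_{s-1}(x)$ over $s\le t$.

**Classifying.** Remove $x$ if some survivor $y$ has $\bar v(y)\ge\bar v(x)$ and $\min I_t(y)>\max I_t(x)$.

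**Selecting.** Let $x_t$ be the survivor with the longest interval, and let $w_t$ be its length. Stop if $w_t\le\varepsilon$, and otherwise query $x_t$.

## 5 THEORETICAL RESULTS

We first count the Pareto-optimal clients and then bound the cost of learning them. All proofs are in Appendix B.

### 5.1 FRONT SIZE

**Theorem 5.1.** *If $2<\nu\le\infty$, then*
$$cN^{2/(d+1)}\le\mathbb EP_N\le CN^{2/(d+1)}.$$
*If $0<\nu\le2$, then*
$$cN^\kappa/\log N\le\mathbb EP_N\le CN^\kappa(\log N)^{3/2}.$$
*Here $\kappa=\nu/d$ for $\nu\le1$, and $\kappa=\nu/(\nu+d-1)$ for $1\le\nu\le2$.*

Smoother utilities thus have larger fronts. The next result shows that the smooth case is the worst.

**Theorem 5.2.** *Let $u$ be any centered stationary GP with continuous paths, unit variance, and $k(x,y)<1$ for $x\neq y$. Then $\mathbb EP_N\le CN^{2/(d+1)}$.*

### 5.2 LEARNING COST

The information gain satisfies $\gamma_T\lesssim\min\{N,T^{d/(2\nu+d)}\}$ (Srinivas et al., 2010; Vakili et al., 2021). Bounds of the form $w_T\lesssim\sqrt{\gamma_T/T}$, such as Theorem 5.4 of FedSUV, therefore give
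$$T^*\lesssim\varepsilon^{-2}\min\{N,\varepsilon^{-d/\nu}\}. \tag{2}$$

Call the pool *small* if $N\le\varepsilon^{-d/\max(\nu,1)}$ and *large* if $N\ge\varepsilon^{-d}$. For $\nu\le1$ these two cases cover every $N$. Define
$$\Phi=\begin{cases}N^\kappa&\text{for small pools},\\ \varepsilon^{-\min(\nu,1/\nu)}&\text{for large pools.}\end{cases}$$

**Theorem 5.3.** *Let $\nu<\infty$. With probability at least $1-\delta$, rounded classification returns an $\varepsilon$-chart after $\lesssim N^\kappa\varepsilon^{-2}$ queries. For large pools the bound improves to $\lesssim\Phi\varepsilon^{-2}$.*

**Theorem 5.4.** *Let $\nu<\infty$. There is $\delta_0>0$ such that, for every $\delta\le\delta_0$, small and large pools satisfy $T^*\gtrsim\Phi\varepsilon^{-2}$, even if $v$ is known. Hence $T^*\approx\Phi\varepsilon^{-2}$.*

For $\nu>1$ and $d\ge2$ we have $1<d\kappa<2$, and
$$T^*\approx\varepsilon^{-2-d\kappa/\nu}\ \text{ at }N=\lfloor\varepsilon^{-d/\nu}\rfloor,\qquad T^*\approx\varepsilon^{-2-1/\nu}\ \text{ at }N=\lceil\varepsilon^{-d}\rceil .$$
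The second pool has more Pareto-optimal clients, yet it is polynomially cheaper. Intuitively, the optimal clients of the first pool lie too far apart to share information. Those of the second line up along curves, where each query informs many of them.

## 6 EVALUATIONS

We report no experiments. Table 1 evaluates the proved exponents for $d=6$, the number of features listed in FedSUV.

Table 1: The front exponent, and the exponent of $1/\varepsilon$ in the number of queries.

| $\nu$ | $\kappa$ | Bound (2), at either size | $T^*$ at $N=\varepsilon^{-6/\max(\nu,1)}$ | $T^*$ at $N=\varepsilon^{-6}$ |
|---|---|---|---|---|
| 1/2 | 1/12 | 8 | 2.5 | 2.5 |
| 3/2 | 3/13 | 6 | 2.92 | 2.67 |
| 5/2 | 2/7 | 4.4 | 2.69 | 2.4 |

## 7 CONCLUSIONS

With linear validity and GP utility, the front grows as an explicit power of $N$. A small pool costs about $\varepsilon^{-2}$ queries per Pareto-optimal client, and a large pool has a cost exponent independent of $d$. We have not determined the logarithmic factors for $\nu\le2$, or the exact cost for $\nu>1$ and $\varepsilon^{-d/\nu}<N<\varepsilon^{-d}$. Our constants and logarithmic factors may grow quickly with $d$.

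## REFERENCES

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- Anonymous. FedSUV: Validity and utility-guided client selection for federated learning. Manuscript.
- F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. IHP Probab. Stat.*, 2013.
- F. Aurzada, N. Guillotin-Plantard, and F. Pène. Persistence probabilities for stationary increment processes. *Stoch. Proc. Appl.*, 2018.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.
- Z.-D. Bai, H.-K. Hwang, W.-Q. Liang, and T.-H. Tsai. Limit theorems for the number of maxima in random samples from planar regions. *Electron. J. Probab.*, 2001.
- I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.*, 1966.
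- R. Beier, H. Röglin, and B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *IPCO*, 2007.
- Q. Berger and N. Torri. Entropy-controlled last-passage percolation. *Ann. Appl. Probab.*, 2019.
- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- N. Gutowski, F. Chhel, A. Letard, and S. Lamprier. Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection. arXiv:2607.26273, 2026.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- D. Janz, D. Burt, and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*, 2020.
- G. Molchan. Maximum of a fractional Brownian motion: Probabilities of small values. *Comm. Math. Phys.*, 1999.
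- G. Molchan. Persistence exponents for Gaussian random fields of fractional Brownian motion type. *J. Stat. Phys.*, 2018.
- A. Nika, S. Elahi, Ç. Ararat, and C. Tekin. Beyond grids: Multi-objective Bayesian optimization with adaptive discretization. *TMLR*, 2025.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- M. Zuluaga, G. Sergent, A. Krause, and M. Püschel. Active learning for multi-objective optimization. *ICML*, 2013.
- M. Zuluaga, A. Krause, and M. Püschel. ε-PAL: An active learning approach to the multi-objective optimization problem. *JMLR*, 2016.

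## A THE PSEUDOCODE OF ROUNDED CLASSIFICATION

1. Compute $\bar v$ as in §4.1, and let every client be a survivor.
2. For $t=1,2,\dots$:
   - Update $I_t$ and remove clients as in §4.2.
   - If $w_t\le\varepsilon$, return the survivors, with $\bar v$ and the midpoints of $I_t$ as estimates.
   - Otherwise query $x_t$ and update the posterior.

## B PROOFS OF THEORETICAL RESULTS

We use four standard facts (Bogachev, 1998; Adler & Taylor, 2007). Let $H$ be the reproducing kernel Hilbert space of $k$. Write $\operatorname{osc}u=\max_\Omega u-\min_\Omega u$, which has Gaussian tails.

**(F1) Cameron–Martin formula.** For $f\in H$ there is $G_f\sim\mathcal N(0,\|f\|_H^2)$ with $\mathbb EF(u)=\mathbb E[F(u-f)e^{G_f-\|f\|_H^2/2}]$ for all measurable $F\ge0$. If $f=k(x,\cdot)$, then $G_f=u(x)$.

Given finitely many $f_i\in H$ and sets of paths $A_i$, let $W=\max_ie^{G_{f_i}}$ and $S=\#\{i:u-f_i\in A_i\}$. Then $\sum_i\mathbb P(u\in A_i)\le\mathbb E[WS]$. We have $\mathbb EW^2\le C$ in two cases:

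- Each $f_i$ is $k(x,\cdot)$ for some $x\in\Omega$. Then $W\le e^{\max u}$.
- There are at most $e^{CL}$ functions, each with $\|f_i\|_H^2\le C/L$. Then $\mathbb EW^2\le(\sum_i\mathbb Ee^{2LG_{f_i}})^{1/L}\le C$.

In both cases, Cauchy–Schwarz gives
$$\sum_i\mathbb P(u\in A_i)\le C(\mathbb ES^2)^{1/2}. \tag{3}$$

**(F2) Bumps.** Fix a smooth radial $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and $0$ outside $B(0,2)$. For $\nu<\infty$ the space $H$ is the Sobolev space of order $\nu+d/2$. So $\varphi_{x,\rho}=\varphi((\cdot-x)/\rho)$ satisfies $\|\varphi_{x,\rho}\|_H\le C\rho^{-\nu}$ for $\rho\le1$.

**(F3) Regularity.** There is a random $\Lambda$ with Gaussian tails such that, for each $\rho\le1/2$, some $U\in C^2(\Omega)$ satisfies
$$\|u-U\|_\infty\le\Lambda_\rho\rho^b,\qquad\|U\|_{C^1}\le\Lambda_\rho\rho^{a-1},\qquad\|U\|_{C^2}\le\Lambda_\rho\rho^{b-2}.$$
Here $\Lambda_\rho=\Lambda$ for $\nu>2$, and $\Lambda_\rho=\Lambda\log(1/\rho)$ otherwise.

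For $\nu>2$, take $U=u$. For $\nu\le2$, keep the frequencies $|\omega|\le1/\rho$. The remainder has variance $O(\rho^{2\nu})$, and derivatives of order $j$ have variance $O((1+\rho^{2\nu-2j})\log(1/\rho))$. Dudley's bound, the Borell–TIS inequality and a union bound over dyadic $\rho$ give the claim.

Consequently, for $|z|\le\rho$ and points in $\Omega$,
$$|u(x+z)-u(x)|\le C\Lambda_\rho\rho^a,\qquad|u(x+z)+u(x-z)-2u(x)|\le C\Lambda_\rho\rho^b. \tag{4}$$

**(F4) Support.** For $0<\nu\le\infty$, the law of $u$ has full support in $C(\Omega)$.

Below, $\bar v$ denotes any function on the pool such that $(\mathcal X,\bar v)$ is independent of $u$. We apply (3) conditionally on $(\mathcal X,\bar v)$. Define
$$Z_w(u)=\{x\in\mathcal X:\ u(x)\ge u(y)-w\ \text{ for all }y\in\mathcal X\text{ with }\bar v(y)\ge\bar v(x)\}.$$
For $\bar v=v$, this set contains every Pareto-optimal client.

**Lemma B.1.** *For a sufficiently large constant $C_0$, let $\lambda=C_0N^{2/(d+1)}$ for a kernel as in Theorem 5.2, or let $\lambda=C_0N^\kappa L^{3/2}$ for a Matérn kernel with $\nu\le2$. If $|\bar v-v|\le w\le1/\lambda$, then $\mathbb E|Z_w(u)|\le C\lambda$.*

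*Proof.* We choose functions $f_x$ such that $D(x,y)=f_x(x)-f_x(y)$ is symmetric and the cost $q(x,y)=D(x,y)+|v(x)-v(y)|$ satisfies
$$N\sup_{x\in\Omega}\mathbb Ee^{-\lambda q(x,X)}\le e^{-5},\qquad X\text{ uniform on }\Omega. \tag{5}$$

In the first case, take $f_x=k(x,\cdot)$. The function $z\mapsto\sqrt{1-k(0,z)}$ is continuous, subadditive, and positive for $z\ne0$. It is therefore at least $c|z|$ on bounded sets, so $D(x,y)\ge c|x-y|^2$. Integrating along and across $\theta$ bounds the expectation in (5) by $C\lambda^{-1}\lambda^{-(d-1)/2}$, which suffices.

In the second case, let $h=10L^{3/2}/\lambda$, $\rho=h^{1/\nu}$ and $f_x=hL^{-1/2}\varphi_{x,\rho}$. Then $\|f_x\|_H^2\le C/L$. Points with $|X-x|\ge2\rho$ contribute at most $e^{-10L}$ to the expectation. The other points contribute at most $C\rho^{d-1}\min(\rho,h)=Ch^{1/\kappa}$. Since $h=10N^{-\kappa}/C_0$, (5) holds.

Now list the clients with $x\in Z_w(u-f_x)$ as $x_1,\dots,x_S$, in nonincreasing order of $\bar v$. The definition of $Z_w$ gives
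$$u(x_{i+1})-u(x_i)\ge D(x_i,x_{i+1})-w.$$
Also $\sum_i|v(x_{i+1})-v(x_i)|\le1+2wS$. Hence
$$\sum_{i<S}q(x_i,x_{i+1})\le\operatorname{osc}u+1+3wS. \tag{6}$$

Define the following sum over sequences of distinct clients:
$$Y=\sum_{n\ge1}\ \sum_{y_1,\dots,y_n}\exp\Big(4n-\lambda\sum_{i<n}q(y_i,y_{i+1})\Big)\ge1.$$
By (5), $\mathbb EY\le\sum_nNe^{4n-5(n-1)}\le CN$. Markov's inequality then gives $\mathbb E\log^2Y\le C\log^2N$. Keeping only the term for $x_1,\dots,x_S$, and using (6) and $\lambda w\le1$, we obtain
$$S\le\lambda(1+\operatorname{osc}u)+\log Y.$$
Inequality (3) completes the proof. ∎

**The proof of Theorem 5.2.** Apply Lemma B.1 with $\bar v=v$ and $w=0$. ∎

For the lower bounds, define
$$m(s)=\max\{u(x):x\in\Omega,\ v(x)\ge s\},\qquad M(s)=\max\{u(x):x\in\mathcal X,\ v(x)\ge s\}.$$
Both functions are nonincreasing, and $M\le m$.

**Lemma B.2.** *There are an interval $J=[s_0,s_*]$, constants $c_1,\ell_0>0$, and an event $E_0$ determined by $u$ with probability $p>0$, on which the following hold.*

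1. *$\operatorname{osc}u\le C$, the function $m$ is continuous on $J$, and $m(s_0)-m(s_*)\ge c_1$.*
2. *For $s\in J$ and $\ell\le\ell_0$, some set $\Gamma_s\subset\Omega$ of volume at least $c\ell^{a/\kappa}$ has $v\ge s+\ell$ and $u\ge m(s)-\Delta$ throughout.*

*Here $\Delta=C\ell$ for $\nu>2$, and $\Delta=C\ell^a\log(1/\ell)$ otherwise.*

*Proof.* Choose a ball $B(x_0,3r_0)\subset\Omega$. Let $s_0=v(x_0)$ and $s_*=s_0+|\theta|r_0$. Let $E_0$ be the event that $\Lambda\le\Lambda_0$ and
$$\big|u(x)+|x-x_0|^2\big|\le r_0^2/8\quad\text{for all }x\in\Omega.$$
By (F4), it has positive probability for a large constant $\Lambda_0$.

On $E_0$ we have $m(s_0)-m(s_*)\ge3r_0^2/4$. For $s\in J$, any maximizer $y_s$ defining $m(s)$ lies in $B(x_0,2r_0)$. Put $e=\theta/|\theta|^2$. The inequality $m(s+t)\ge u(y_s+te)$ for small $t\ge0$ gives continuity. Define
$$\Gamma_s=\{y_s+z+te:\ z\perp e,\ |z|\le\ell^{a/b},\ \ell\le t\le2\ell\}.$$
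Its volume is of order $\ell^{1+(d-1)a/b}=\ell^{a/\kappa}$.

The point $y_s-z$ has the same validity as $y_s$, so $u(y_s-z)\le u(y_s)$. The second inequality in (4) then gives $u(y_s+z)\ge m(s)-\Delta/2$. The first bounds the effect of adding $te$ by $\Delta/2$. ∎

**The proof of Theorem 5.1.** Lemma B.1 with $\bar v=v$ and $w=0$ gives the upper bounds.

For the lower bounds we may assume $N$ is large. Take $\ell=N^{-\kappa/a}$ and condition on a path in $E_0$. Choose at least $c_1/(2\Delta)$ points $s\in J$ whose values $m(s)$ are $2\Delta$ apart. Each $\Gamma_s$ has volume at least $c/N$, so it contains a client with probability at least $c$. In that case $M(s)\in[m(s)-\Delta,m(s)]$.

These intervals are disjoint. Almost surely, each value of $M$ is the utility of a Pareto-optimal client. Thus $\mathbb EP_N\ge c/\Delta$, as claimed. ∎

From now on $\nu<\infty$. Let $n(w)$ be the least number of balls of radius $w^{1/\nu}$ that cover $Z_w(u)$. Changing the radius by a factor $\approx1$ changes a covering number by a factor $\approx1$.

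**Lemma B.3.** *Let $w\ge\varepsilon$.*

*(i) For any $\bar v$, $\mathbb En(w)\lesssim1+1/w$.*

*If $\bar v$ satisfies (1), then also:*

*(ii) $\mathbb En(w)\lesssim N^\kappa$;*

*(iii) $\mathbb En(w)\lesssim\varepsilon^{-\nu}$ when $\nu\le1$;*

*(iv) $\mathbb En(w)\lesssim\varepsilon^{-1/\nu}$ when $\nu>1$ and $N\ge\varepsilon^{-d}$.*

*Proof.* We may assume that $w$ is below any fixed negative power of $L$, since otherwise $n(w)\lesssim1$.

For a height $h\in[\varepsilon,1/L]$ and a center $z\in\Omega$, define a radius $\rho\approx h^{1/b}$ and a peak $f_z$ as follows.

- If $\nu\le2$, let $\rho=(h\sqrt L)^{1/\nu}$ and $f_z=10h\varphi_{z,\rho}$.
- If $\nu>2$, let $\rho=c\sqrt h$ and $f_z=k(z,\cdot)$. In this case $1-k(z,y)$ is of order $|z-y|^2$ on $\Omega$.

There is a constant $R$ such that, for $x\in B(z,\rho)\cap\Omega$ and $y\in\Omega$,
$$f_z(x)-f_z(y)\ge-h,\qquad\text{and}\qquad f_z(x)-f_z(y)\ge9h\ \text{ if }|y-z|\ge R\rho. \tag{7}$$

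Take a maximal $\rho$-separated set of centers in $\Omega$. Split it into $O(1)$ classes, each $R'\rho$-separated for a large constant $R'$, and fix one class. Call $z$ *marked* if $B(z,\rho)$ contains a client $x_z\in Z_h(u-f_z)$, which we call its *witness*. By (3), the expected number of balls of this class meeting $Z_h(u)$ is at most $C(\mathbb ES^2)^{1/2}$, where $S$ counts the marked centers.

For distinct marked centers, (7) gives
$$\bar v(x_z)\ge\bar v(x_{z'})\ \Longrightarrow\ u(x_{z'})\ge u(x_z)+8h. \tag{8}$$
In particular, no two witnesses share a value of $\bar v$.

*(i)* Take $h=w$. By (8), $S\le1+\operatorname{osc}u/(8w)$. Moreover $\rho\lesssim w^{1/\nu}$.

*(ii)* Use Lemma B.1 if $w\le1/\lambda$, and (i) otherwise.

*(iii)* If $w\ge\varepsilon^\nu$, use (i). Otherwise take $h=w$, and add to $f_z$ the peak of height $\varepsilon^\nu$ at $z$. Its radius $\rho'$ satisfies $\rho\le\rho'\approx\varepsilon$. This addition preserves (7), (8) and the norm bound required in (F1).

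List the witnesses by decreasing $\bar v$. Two witnesses $j$ places apart differ in $v$ by at least $(j-2)\varepsilon/2$. For some $j\lesssim1$, they are therefore at least $3\rho'$ apart. The added peak then forces their utilities to differ by at least $10\varepsilon^\nu$. Thus $S\lesssim1+\varepsilon^{-\nu}\operatorname{osc}u$.

*(iv)* Take $h=L^{C_1}w^{b/\nu}\ge w$, with $C_1$ large. Then $\rho\approx w^{1/\nu}$, so it suffices to show $(\mathbb ES^2)^{1/2}\lesssim1/\rho$.

A union bound over a net shows that, with probability $1-1/N$, every point of $\Omega$ is within $\zeta$ of a client, for some $\zeta$ with $\varepsilon\le\zeta\lesssim\varepsilon$. The complement adds at most $1$ to $\mathbb En(w)$. We may also assume $\Lambda\le L$, because the complement has probability at most $Ce^{-cL^2}$ and $S\le e^{CL}$.

Let $v_{\max}=\max_\Omega v$. Only $\lesssim1$ values of $\bar v$ occur above validity $v_{\max}-(1+|\theta|)\zeta$. By (8), only $\lesssim1$ witnesses lie there, and we set them aside.

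Take a remaining witness $x_z$ and any $y\in\Omega$ with $v(y)=v(x_z)$. By Hoffman (1952), the distance from $y$ to the face $\{v=v_{\max}\}$ is at most $C(v_{\max}-v(y))$. Move $y$ toward that face until its validity has risen by $(1+|\theta|)\zeta$, and then pass to a nearest client $y'$. This gives $|y'-y|\le C\zeta$ and $\bar v(y')\ge\bar v(x_z)$.

Let $U$ be given by (F3) at scale $w^{1/\nu}$. For large $C_1$,
$$\|u-U\|_\infty\le h/4,\qquad|u(y)-u(y')|\le h/2,\qquad|y-y'|\le\rho,\qquad\|U\|_{C^2}\lesssim h/\rho^2.$$
The witness condition at $y'$, together with (7), yields
$$U(x_z)-U(y)\ge-3h,\qquad\text{and}\qquad U(x_z)-U(y)\ge7h\ \text{ if }|y-z|\ge(R+1)\rho. \tag{9}$$

Consider the witnesses between two consecutive values $s^-<s^+$ that $v$ takes at vertices of $\Omega$. There are $O(1)$ such ranges. Every vertex of $\Omega\cap\{s^-\le v\le s^+\}$ lies on one of the two bounding levels. Hence each $x_z$ lies on a segment $\xi_z:[s^-,s^+]\to\Omega$ with $v(\xi_z(t))=t$ and speed at most $C$.

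Put $F_z(t)=U(\xi_z(t))+Bt^2$, where $B=C\|U\|_{C^2}\lesssim h/\rho^2$. Then every $F_z$ is convex and $|F_z'|\le CB$. Write $s_z=v(x_z)$ and $g_z=F_z'(s_z)$. For $s_z\le s_{z'}$, convexity gives
$$(g_{z'}-g_z)(s_{z'}-s_z)\ge[F_{z'}(s_{z'})-F_z(s_{z'})]+[F_z(s_z)-F_{z'}(s_z)].$$

Order the witnesses by $s_z$ and consider consecutive pairs.

- If $s_{z'}-s_z\le\rho$, then $\xi_z(s_{z'})$ is within $C\rho$ of $z$ and hence far from $z'$. The same holds with the roles exchanged. For large $R'$, both brackets are at least $7h$ by (9). So $g_{z'}-g_z\ge14h/\rho$.
- Otherwise both brackets are at least $-3h$, so $g_{z'}-g_z\ge-6h/\rho$. There are at most $1/\rho$ such pairs.

The increments of $g$ sum to at most $CB\lesssim h/\rho^2$. Therefore $S\lesssim1/\rho$. ∎

**Lemma B.4.** *If the queries $x_t$, $t\in\mathcal T$, lie in $n$ balls of radius $r\le1$, then*
$$\sum_{t\in\mathcal T}\sigma_{t-1}^2(x_t)\le C\big(n\log(2+|\mathcal T|)+|\mathcal T|r^{2\nu}\big).$$

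*Proof.* Ignoring observations outside $\mathcal T$ only increases the variances. The chain rule for determinants then bounds the sum by $C\log\det(I+\sigma^{-2}K)$, where $K$ is the Gram matrix of these queries.

Represent $x$ by $e^{i\omega\cdot x}$ in $L^2$ of the spectral measure. For a ball centered at $z$, consider the functions $\omega^\alpha e^{i\omega\cdot z}\mathbf 1\{|\omega|\le1/r\}$ with $|\alpha|\le\lfloor\nu\rfloor$. By Taylor's theorem, the squared distance from any point of the ball to their span is at most the spectral integral of $\min\{1,(r|\omega|)^{2\lfloor\nu\rfloor+2}\}$. This integral is $O(r^{2\nu})$.

Projecting onto the span of all these functions gives $K=K_1+K_2$, with both parts positive semidefinite, $\operatorname{rank}K_1\le Cn$ and $\operatorname{tr}K_2\le C|\mathcal T|r^{2\nu}$. Hence the log-determinant is at most $Cn\log(1+\sigma^{-2}|\mathcal T|)+\sigma^{-2}\operatorname{tr}K_2$. ∎

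**The proof of Theorem 5.3.** With probability at least $1-3\delta/4$, (1) holds and every interval $I_t(x)$ contains $u(x)$. We work on this event. No member of $Z_0$ is ever removed.

For any $x$, the maximizer $y$ of $u$ over $\{\bar v\ge\bar v(x)\}$ belongs to $Z_0$. It satisfies $v(y)\ge v(x)-\varepsilon$ and $u(y)\ge u(x)$, so the output is an $\varepsilon$-chart. If $x$ survives round $t$, comparison with this $y$ gives $u(x)\ge u(y)-2w_t$. Thus $x_t\in Z_{2w_t}$.

Consider rounds up to $T_0=C'(N/\varepsilon)^3$, for which $\beta_t\le CL$. For $w=2^j\varepsilon$ with $j\geq1$, let $T_w$ count those rounds with $w/2<w_t\le w$. Only $O(L)$ values of $w$ occur, and they satisfy $w^2\le CL$. In each such round, $\sigma_{t-1}^2(x_t)\ge cw^2/L$ and $x_t\in Z_{2w}$.

Apply Lemma B.4 with $r=c(w^2/L)^{1/(2\nu)}$. For small $c$, its second term is absorbed by the left side, leaving
$$T_w\lesssim n(2w)\,w^{-2}.$$
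Sum over $w$, and apply Lemma B.3 and Markov's inequality with failure probability $\delta/4$. This gives the stated bounds on the number of rounds $t\le T_0$ with $w_t>\varepsilon$. For large $C'$ that number is less than $T_0$, so the algorithm has stopped. The first stage adds $C\varepsilon^{-2}$ queries. ∎

For the lower bound, call a client $x$ *exposed* if
$$M(v(x)-\varepsilon)\le u(x)+A\varepsilon,$$
where $A=CL$ for a sufficiently large $C$.

**Lemma B.5.** *For small and large pools, with probability at least $p/2$, covering the exposed clients requires $\gtrsim\Phi$ balls of radius $\varepsilon^{1/\nu}$.*

*Proof.* In both regimes $\Phi\le N^\kappa$. For $\nu\le1$ we also have $\Phi\le\varepsilon^{-\nu}$. Put $\ell=L^{C_2}\Phi^{-1/a}$, with $C_2$ large.

The client of highest utility is always exposed, which settles the case $\Phi\lesssim1$. We may therefore assume that $\ell\le\ell_0$ and $\Delta\le c_1/2$ in Lemma B.2. We work on $E_0$ and exclude three events, each of probability at most $p/8$.

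Let $s_j=s_0+j\ell$. Since $N\ell^{a/\kappa}\ge L^{C_2}$, outside the first event every $\Gamma_{s_j}$ with $s_j\in J$ contains a client. Then
$$M(s_{j+1})\ge m(s_j)-\Delta\ge M(s_j)-\Delta.$$
The drops $M(s_j)-M(s_{j+1})$, over $j\ge1$ with $s_j\in J$, sum to at least $c_1/2$. So at least $c\ell^{-a}/L$ of them are positive. For such a $j$, call $[s_{j-1},s_j]$ *active*. If $s$ lies in this interval, the client $x_s$ attaining $M(s)$ has validity in $[s_{j-1},s_{j+1})$.

The client $x_s$ is exposed unless $s$ belongs to
$$\mathcal B=\{s\in J:M(s-\varepsilon)>M(s)+A\varepsilon\}.$$
The active intervals have total length at least $c\ell^{1-a}/L$. We show that $\mathcal B$ has at most half this length.

- For $\nu\ge1$, we have $\int_J(M(s-\varepsilon)-M(s))\,ds\le\varepsilon\operatorname{osc}u$. Hence $|\mathcal B|\le C/A$, which suffices.
- For $\nu<1$, each point of $\mathcal B$ is within $\varepsilon$ of the validity of a Pareto-optimal client. Apply Lemma B.3(i) with $\bar v=v$ and $w=\varepsilon^\nu$, followed by Markov's inequality. Outside a second event, $|\mathcal B|\lesssim\varepsilon^{1-\nu}$, with factors independent of $C_2$. Since $\ell\ge L^{C_2}\varepsilon$, a large $C_2$ suffices.

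At least half the active intervals therefore supply an exposed client. Keeping every third one gives $\gtrsim\Phi$ exposed clients whose validities are $\ell$ apart.

If $\nu\le1$ or the pool is large, then $\ell\ge\varepsilon^{1/\nu}$. Each ball of radius $\varepsilon^{1/\nu}$ then holds $O(1)$ of these clients. Otherwise $N\varepsilon^{d/\nu}\le1$. A Chernoff bound over a grid shows that, outside a third event, every such ball holds at most $CL$ clients. ∎

**The proof of Theorem 5.4.** Fix an algorithm that makes $T$ queries and succeeds with probability $1-\delta$. Let $\mathcal D$ consist of the pool, the algorithm's randomness and its observations. Given $\mathcal D$, let $g$ be an independent centered Gaussian vector on $\mathcal X$ with the posterior covariance.

Choose $B=C\sqrt L$ so that $|u-\mu_T|\le B\sigma_T$ on $\mathcal X$ with probability at least $1-p/8$. Put $\eta=1/(2B)$ and
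$$\tilde u=\mu_T+\sqrt{1-\eta^2}\,(u-\mu_T)+\eta g.$$
On the pool, $(\mathcal D,\tilde u)$ has the same law as $(\mathcal D,u)$. So with probability at least $1-2\delta$, the output is an $\varepsilon$-chart for both utilities.

In that case, every $x$ has an output client $y$ with $v(y)\ge v(x)-\varepsilon$ and $\tilde u(x)\le\tilde u(y)+\varepsilon\le u(y)+3\varepsilon$. Every client exposed under $u$ thus satisfies
$$\tilde u(x)-u(x)\le(A+3)\varepsilon. \tag{10}$$

Let $\tau=4B(A+3)\varepsilon\approx\varepsilon$. Suppose that $|u-\mu_T|\le B\sigma_T$ and that some exposed $x$ has $\sigma_T(x)>\tau$. Choose such an $x$ as a function of $(\mathcal D,u)$. With conditional probability greater than $0.15$ we have $g(x)\ge\sigma_T(x)$, and then
$$\tilde u(x)-u(x)\ge(\eta-\eta^2B)\,\sigma_T(x)>(A+3)\varepsilon,$$
contrary to (10). Hence the probability that some exposed client has $\sigma_T>\tau$ is at most $14\delta+p/8$. For $\delta\le\delta_0=p/50$, this is less than $p/2$. On some outcome, therefore, Lemma B.5 holds and every exposed client has $\sigma_T\le\tau$.

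It remains to count queries on that outcome. Writing $k_x=k(x,\cdot)$, the posterior variance is
$$\sigma_T^2(x)=\Big\langle k_x,\Big(I+\sigma^{-2}\sum_tk_{x_t}\otimes k_{x_t}\Big)^{-1}k_x\Big\rangle_H.$$
By Cauchy–Schwarz, $f(x)^2\le\sigma_T^2(x)\big(\|f\|_H^2+\sigma^{-2}\sum_tf(x_t)^2\big)$ for every $f\in H$. Taking $f=\varphi_{x,r}$ with $r\le1$ gives
$$\sigma_T^{-2}(x)\le Cr^{-2\nu}+\sigma^{-2}\#\{t:|x_t-x|\le2r\}.$$

Choose $r\approx\varepsilon^{1/\nu}$ with $Cr^{-2\nu}=\tau^{-2}/2$. If $r>1$, then $\Phi\varepsilon^{-2}\lesssim1$ and there is nothing to prove. Otherwise every exposed client has at least $\sigma^2/(2\tau^2)$ queries within distance $2r$. By Lemma B.5, there are $\gtrsim\Phi$ exposed clients that are pairwise more than $4r$ apart. Their neighborhoods are disjoint, so $T\gtrsim\Phi\varepsilon^{-2}$. ∎
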